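\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\bbeta{\boldsymbol{\beta}}
\def\bxi{\boldsymbol{\xi}}
\def\bpsi{\boldsymbol{\psi}}
\def\bfeta{\boldsymbol{\eta}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\ba{{\bf a}} \def\bb{{\bf b}} \def\bc{{\bf c}} \def\be{{\bf e}}
\def\bff{{\bf f}} \def\bg{{\bf g}} \def\bh{{\bf h}} \def\bq{{\bf q}}
\def\bx{{\bf x}} \def\by{{\bf y}} \def\bz{{\bf 0}}
\def\bC{{\bf C}} \def\bD{{\bf D}} \def\bH{{\bf H}} \def\bJ{{\bf J}}
\def\bV{{\bf V}} \def\bX{{\bf X}}
\def\E{{\rm E}} \def\cR{{\cal R}}

\title{Sharp moment conditions for variable selection and variance estimation with longitudinal survey data}
\author{Claude}
\date{Autonomous unpublished manuscript}

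\begin{document}
\maketitle

\begin{abstract}
We determine how far the theory of the penalized survey-weighted quadratic inference function extends when large units are oversampled. The setting is a marginal logistic model of fixed dimension, whose covariates vary by a bounded amount within a unit. Units are drawn with replacement from a very large population, with probability proportional to a size $z\ge1$ of finite mean. Let $\rho$ be one plus the largest norm of the covariate vectors of a unit. Asymptotic normality needs only $\E\rho^2<\infty$. We show that $\E(\rho^2z^s)<\infty$ guarantees sparsity, over the usual range of tuning parameters, if and only if $s\ge1/3$. For size measures with a smooth random factor, it guarantees valid standard errors in the true submodel, computed from the exact Hessian or from the one-step Rao--Wu bootstrap with a fixed number of replicates, if and only if $s\ge1/4$. Below $1/4$ we construct populations in which the true model is selected and the estimator is asymptotically normal, but the coverage of a confidence interval tends to zero. Over all such designs, the critical moments of the covariates have orders $3$ and $8/3$.
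\end{abstract}

\noindent {\em AMS classification}: Primary 62D05; secondary 62F12, 62F40.

\noindent {\em Keywords}: Longitudinal data; one-step bootstrap; oracle property; oversampling; quadratic inference functions; SCAD.

\section{Introduction}

Panel surveys of businesses, farms and household wealth often select units with probability proportional to size. The sample then contains units whose covariates are far larger than any that a simple random sample would reach. These units receive small weights, so they have little effect on weighted means and covariances. They can nevertheless have a large effect on the derivatives of these quantities with respect to a regression parameter.

This matters for the quadratic inference function (QIF) of \cite{qll}. Like the continuously updated criterion of \cite{hhy}, the QIF contains an empirical covariance matrix which changes with the parameter. A survey-weighted version was introduced by Dumitrescu, Qian and Rao \cite{dqr-a}. In \cite{dqr} they combined it with the smoothly clipped absolute deviation (SCAD) penalty of \cite{fl}, and stated consistency, sparsity and asymptotic normality. Their main hypotheses are a central limit theorem for the weighted score and uniform convergence of its derivative and of the covariance matrix. They also proposed two variance estimators. One is a sandwich built on the Hessian of the criterion. The other, which they assessed by simulation, takes one Newton step for each set of bootstrap weights of \cite{rw}.

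Oracle properties of the penalized QIF for unweighted samples were obtained in \cite{cq} and \cite{wxql}. Bootstrap methods with finitely many Newton steps were justified in \cite{andrews}, under smoothness and moment conditions. The routine way to control a Hessian is to assume an integrable envelope for it, which in the present problem amounts to four moments of the covariates. Bootstrap variances can be inconsistent even when the bootstrap distribution is consistent; see \cite{gpsb} for an example and \cite{cheng} for conditions which exclude this. Such failures are conservative, by \cite{hl}. To our knowledge, the moments required under unequal probability sampling have not been determined, either for sparsity or for variance estimation.

We determine them for the marginal logistic model and the with-replacement designs of Section \ref{model}. With $\rho$ measuring the covariates and $z$ the size, the answer is expressed through $\E(\rho^2z^s)$. The main hypotheses of \cite{dqr} hold when this is finite for $s=0$. Sparsity is guaranteed exactly from $s=1/3$ on, so Theorem 5 of \cite{dqr} needs a further assumption. When the size measure has a smooth random factor, the two variance estimators are guaranteed to be valid exactly from $s=1/4$ on. Below this value, standard errors can be too {\em small} by a power of the sample size, for any fixed number of replicates. Both failures are caused by the design, since they disappear when the same populations are sampled with equal probabilities.

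The exponent $1/4$ has the following origin. A very large unit adds a low but steep step to the criterion. A step of height $\delta$ can capture the minimizer of a parabola from a distance of order $\sqrt\delta$, and the Hessian at the minimizer then measures the step instead of the parabola. A direct uniform bound on the Hessian requires $s=1/2$. To reach $1/4$, we prove that the minimizer avoids the steps.

Section \ref{model} sets out the model and the estimators. Section \ref{qif} collects the properties of the criterion which hold under second moments. Sparsity is treated in Section \ref{sparse} and variance estimation in Section \ref{variance}.

\section{The model and the design: assumptions and notations}
\label{model}

A unit consists of binary responses $\by=(y_1,\ldots,y_m)^T$, an $m\times d$ matrix $\bX$ with rows $\bx_j^T$, and a size measure $z$, which may depend on $\by$. Population units are independent with a law $P$ that does not depend on the sample size, and $\E$ denotes expectation under $P$. The marginal model is
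$$\E(y_j\mid\bX)=\mu(\bx_j^T\bbeta_0),\qquad \mu(\theta)=(1+e^{-\theta})^{-1}.$$
The parameter set $\Omega$ is compact and convex, with $\bbeta_0=(\bbeta_{10}^T,\bz^T)^T$ in its interior. The $d_1$ entries of $\bbeta_{10}$ are nonzero, and $1\le d_1<d$. Given basis matrices ${\bf M}_1,\ldots,{\bf M}_L$, the extended score $\bq(\bbeta)\in\mathbb R^{Ld}$ has blocks
$$\bX^T{\bf A}(\bbeta)^{1/2}{\bf M}_l{\bf A}(\bbeta)^{-1/2}[\by-\boldsymbol\mu(\bbeta)],\qquad l=1,\ldots,L,$$
where $\boldsymbol\mu(\bbeta)$ has entries $\mu(\bx_j^T\bbeta)$ and ${\bf A}(\bbeta)={\rm diag}\{\mu'(\bx_j^T\bbeta)\}$. Put $\rho=1+\max_j\|\bx_j\|$. We assume throughout:

$(M_1)$ $\max_{j,k}\|\bx_j-\bx_k\|$ is bounded by a constant.

$(M_2)$ ${\bf M}_1={\bf I}_m$, and $\bC_0=\E[\bq(\bbeta_0)\bq(\bbeta_0)^T]$ is positive definite.

$(M_3)$ $z\ge1$, $\E z<\infty$ and $\E\rho^2<\infty$.

\noindent The next conditions are used only where stated.

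$(H_s)$ $\E(\rho^2z^s)<\infty$.

$(Z)$ $z=z_0\zeta$, where $\zeta$ is independent of $(\bX,\by,z_0)$ and $\log\zeta$ has a compactly supported density whose square root is Lipschitz on $\mathbb R$.

From a population of size $N$ we make $n$ draws with replacement and with probabilities proportional to $z$, as in the simulations of \cite{dqr}. We work in the limit of a large population. The sampled units are then independent with law $d\bar P=z\,dP/\E z$, and the normalized weights are $v_i=\E z/z_i$. Thus $\bar\E(vg)=\E g$ for every integrable $g$. This limit describes finite populations with $N=N_n$ growing fast enough. Indeed, for fixed $n$, the law of the sample tends to $\bar P^{\otimes n}$ in total variation, by the law of large numbers and Scheff\'e's lemma. The actual normalized weights differ from the $v_i$ by a common factor tending to one, which affects none of the arguments.

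Define
$$\bq_n=\frac1n\sum_{i=1}^nv_i\bq_i,\qquad \bC_n=\frac1n\sum_{i=1}^nv_i\bq_i\bq_i^T,\qquad Q_n=n\,\bq_n^T\bC_n^{-1}\bq_n,$$
using the Moore--Penrose inverse where $\bC_n(\bbeta)$ is singular. The SCAD penalty $p_\lambda(t)$ is continuous and nondecreasing. It equals $\lambda t$ on $[0,\lambda]$ and $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$, for a fixed $a>2$. The usual tuning condition is

$(T)$ $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

\begin{definition}
The penalized estimator $\tilde\bbeta=(\tilde\bbeta_1^T,\tilde\bbeta_2^T)^T$ minimizes $Q_n(\bbeta)+n\sum_kp_{\lambda_n}(|\beta_k|)$ over $\Omega$. The restricted estimator $\hat\bbeta=(\hat\bbeta_1^T,\bz^T)^T$ minimizes $Q_n$ over $\{\bbeta\in\Omega:\bbeta_2=\bz\}$. Any measurable choices of minimizers are allowed.
\end{definition}

The first is the estimator of Definition 2 in \cite{dqr}. When it selects the true model, it is a restricted estimator and the penalty terms in the variance formulas of \cite{dqr} vanish, outside an event of probability tending to zero (Lemma \ref{first}). The first variance formula then has the form
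$$\hat\bV^{L}=n^{-1}\hat\bH^{-1}\hat{\bf S}\hat\bH^{-1},\qquad \hat\bH=\frac1n\frac{\partial^2Q_n(\hat\bbeta)}{\partial\bbeta_1\partial\bbeta_1^T},$$
where we allow any middle matrix $\hat{\bf S}=O_P(1)$. For the second, let $Q_n^{(b)}$ be computed with the weights $v_it_i^{(b)}n/(n-1)$. Here the $t_i^{(b)}$ are the counts in $n-1$ uniform draws from the sample, made independently for $b=1,\ldots,B$. Then
$$\hat\bV^B=\frac1B\sum_{b=1}^B{\bf d}_b{\bf d}_b^T,\qquad {\bf d}_b=-\left[\frac{\partial^2Q_n^{(b)}(\hat\bbeta)}{\partial\bbeta_1\partial\bbeta_1^T}\right]^{-1}\frac{\partial Q_n^{(b)}(\hat\bbeta)}{\partial\bbeta_1}.$$

Let $\mathcal D_0=\E[\partial\bq(\bbeta_0)/\partial\bbeta^T]$, and let $\bD$ consist of its first $d_1$ columns. All $Ld$ rows are kept, since all remain in the criterion. Put
$$\bSigma=\E[v\,\bq(\bbeta_0)\bq(\bbeta_0)^T],\quad \bJ=\bD^T\bC_0^{-1}\bD,\quad \bV=\bJ^{-1}\bD^T\bC_0^{-1}\bSigma\bC_0^{-1}\bD\bJ^{-1}.$$
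The letter $K$ denotes a positive constant which may change from line to line, and $A\asymp A'$ means $K^{-1}\le A/A'\le K$. Probability statements refer jointly to the sample and the bootstrap draws.

\section{The survey-weighted criterion under second moments}
\label{qif}

We use the local parameter $\bh=\sqrt n(\bbeta-\bbeta_0)$, and identify $\bh\in\mathbb R^{d_1}$ with $(\bh^T,\bz^T)^T$. Write $\ba(\bh)=\sqrt n\,\bq_n(\bbeta)$, $\bC(\bh)=\bC_n(\bbeta)$, $Q(\bh)=Q_n(\bbeta)$ and $\bxi=\bC^{-1}\ba$. Where $\bC$ is invertible, and with subscripts denoting partial derivatives,
\begin{align}
Q_k&=2\bxi^T\ba_k-\bxi^T\bC_k\bxi,\label{grad}\\
Q_{kl}&=2(\ba_k-\bC_k\bxi)^T\bC^{-1}(\ba_l-\bC_l\bxi)+2\bxi^T\ba_{kl}-\bxi^T\bC_{kl}\bxi.\label{hess}
\end{align}
If $\ba,\bC,\bxi$ are evaluated at $\bh$ and $\ba',\bC'$ at $\bh'$, completing the square gives
\begin{equation}
Q(\bh')-Q(\bh)=2\bxi^T(\ba'-\ba)-\bxi^T(\bC'-\bC)\bxi+{\bf r}^T(\bC')^{-1}{\bf r},\label{square}
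\end{equation}
where ${\bf r}=\ba'-\ba-(\bC'-\bC)\bxi$.

The first lemma controls the derivatives by a single function. Take derivatives and increments in the first $d'$ coordinates of $\bh$, where $d'=d_1$ or $d'=d$. Let $\bx_i'$ consist of the first $d'$ coordinates of $\bx_{i1}$, and put $\theta_i(\bh)=\bx_{i1}^T\bbeta$ and
$$\delta_i=\frac{v_i\rho_i^2}{n},\qquad \bar\delta=\sum_{i=1}^n\delta_i,\qquad \kappa_i(\bh)=\frac1{\sqrt n}\left(1+\frac{\|\bx_i'\|}{1+|\theta_i(\bh)|}\right)\le\frac{\rho_i}{\sqrt n}.$$
Note that $\bar\delta\to\E\rho^2$. For a set $I$ of sampled units, let $\ba_I$ and $\bC_I$ be their contributions to $\ba$ and $\bC$, and let
$$\cR_I(\bh)=\sum_{i\in I}\delta_i\kappa_i(\bh)^2.$$
We omit $I$ when it is the whole sample.

\begin{lemma}\label{bounds}
For any nonnegative weights, and with the right sides evaluated at $\bh$,
$$\|\nabla\ba_I\|\le K\bar\delta,\qquad \|\nabla^2\bC_I\|\le K\cR_I,$$
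$$\|\nabla\bC_I\|+\|\nabla^2\ba_I\|\le K\sum_{i\in I}\delta_i\kappa_i\le K(\bar\delta\cR_I)^{1/2}.$$
At any point $\bh'$ of the parameter set, the remainders of the first-order Taylor expansions of $\ba_I$ and $\bC_I$ about $\bh$ are at most $K(\bar\delta\cR_I(\bh))^{1/2}\|\bh'-\bh\|^2$ and $K\cR_I(\bh)\|\bh'-\bh\|^2$, respectively.
\end{lemma}

{\bf Proof.} Put $y^\circ_k=2y_k-1$. The $l$-th block of $\bq$ equals $\sum_{j,k}({\bf M}_l)_{jk}\varphi_{jk}\bx_j$, where
\begin{equation}
\varphi_{jk}=y_k^\circ\exp\{y_k^\circ(\bx_j-\bx_k)^T\bbeta/2\}\,\mu(-y_k^\circ\bx_j^T\bbeta).\label{phi}
\end{equation}
Let $\varphi$ be one of these functions for unit $i$, or a product of two of them. By $(M_1)$ and the bounds $|\mu'(\theta)|,|\mu''(\theta)|\le e^{-|\theta|}$, we have $\|\nabla^k\varphi\|\le K\kappa_i^k$ for $k=0,1,2$.

We claim that the Taylor remainder of $\varphi$ is at most $K\kappa_i(\bh)^2\|\bh'-\bh\|^2$. If $\kappa_i(\bh)\|\bh'-\bh\|\le1/2$, then $\theta_i$ changes by at most $(1+|\theta_i(\bh)|)/2$ on the segment from $\bh$ to $\bh'$. Hence $\kappa_i\le2\kappa_i(\bh)$ there, and Taylor's theorem applies. Otherwise the remainder is at most $K+K\kappa_i(\bh)\|\bh'-\bh\|$, which again gives the claim.

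Now multiply by $v_i\rho_i/\sqrt n$ for $\ba_I$ and by $\delta_i$ for $\bC_I$, and sum over $I$. The stated bounds follow from $\kappa_i\le\rho_i/\sqrt n$ and the Cauchy--Schwarz inequality. \hfill $\Box$

\vspace{2mm}

The next lemma uses a classical argument which never differentiates the weight matrix; compare \cite{pp}. Let $\hat\bh$ and $\tilde\bh$ correspond to $\hat\bbeta$ and $\tilde\bbeta$, and let $\bh_0=-\bJ^{-1}\bD^T\bC_0^{-1}\ba(\bz)$. A star marks a quantity computed from one set of bootstrap weights.

\begin{lemma}\label{first}
{\rm (a)} $\ba(\bz)\stackrel{\cal L}\longrightarrow{\cal N}(\bz,\bSigma)$, with $\bSigma>0$. The matrices $\bC_n$ and $\partial\bq_n/\partial\bbeta^T$ converge uniformly on $\Omega$ to continuous limits, and $\mathcal D_0$ has rank $d$.

{\rm (b)} $\hat\bh=\bh_0+o_P(1)\stackrel{\cal L}\longrightarrow{\cal N}(\bz,\bV)$, with $\bV>0$.

{\rm (c)} If $\lambda_n=o_P(1)$, then $\tilde\bh=O_P(1)$. Moreover, with probability tending to one, either $\tilde\bbeta_2\ne\bz$ or $\tilde\bbeta$ is a restricted estimator. Under $(T)$, $\tilde\bh=\bh_0+o_P(1)$.

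{\rm (d)} At $\hat\bh$, with $d'=d_1$, we have $\bC^*=\bC_0+o_P(1)$ and $\nabla\ba^*=\bD+o_P(1)$. The law of $\ba^*-\ba$ given the sample converges weakly, in probability, to ${\cal N}(\bz,\bSigma)$.
\end{lemma}

{\bf Proof.} By \eqref{phi}, $\|\bq\|\le K\rho$ and $\|\partial\bq/\partial\bbeta^T\|\le K\rho^2$ on $\Omega$. Since $0<v\le\E z$, both $v\rho^2$ and $v^2\rho^2$ are $\bar P$-integrable, and $\bSigma>0$ by $(M_2)$. The central limit theorem and the uniform law of large numbers give the convergences in (a). The first block of $\partial\bq_n/\partial\bbeta^T$ tends to $-\E[\bX^T{\bf A}(\bbeta)\bX]$. This is negative definite, since $\bX\bg=\bz$ a.s.\ with $\bg\ne\bz$ would contradict $(M_2)$. So $\mathcal D_0$ has rank $d$.

The same block shows that $\|\ba(\bh)-\ba(\bz)\|\ge\|\bh\|/K$ on the whole parameter set, with probability tending to one. As $Q\ge\|\ba\|^2/\|\bC\|$, we get
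\begin{equation}
Q(\bh)\ge K^{-1}\|\bh\|^2-O_P(1).\label{coercive}
\end{equation}
By (a), uniformly on bounded sets,
\begin{equation}
Q(\bh)=[\ba(\bz)+\mathcal D_0\bh]^T\bC_0^{-1}[\ba(\bz)+\mathcal D_0\bh]+o_P(1).\label{quadratic}
\end{equation}
On $\mathbb R^{d_1}$ this quadratic has Hessian $2\bJ$ and minimizer $\bh_0$, which proves (b).

For (c), comparison with $\bbeta_0$ and \eqref{coercive} give $\|\tilde\bbeta-\bbeta_0\|=O_P(n^{-1/2}+\lambda_n)$. The first $d_1$ coordinates of $\tilde\bbeta$, $\hat\bbeta$ and $\bbeta_0$ therefore lie where the penalty is constant. This gives the second assertion, and also
$$Q(\tilde\bh)+n\sum_{k>d_1}p_{\lambda_n}(|\tilde\beta_k|)\le Q(\bz)=O_P(1).$$
Hence $\tilde\bh=O_P(1)$. Under $(T)$ the penalty in this display equals $\sqrt n\lambda_n\sum_{k>d_1}|\tilde h_k|$, so $\tilde\bh_2=o_P(1)$. Comparing $\tilde\bh$ with $(\bh_0,\tilde\bh_2)$ in \eqref{quadratic} completes (c).

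For (d), the conditional means of $\ba^*,\bC^*,\nabla\ba^*$ are $\ba,\bC,\nabla\ba$. The entries of $\bC^*$ and $\nabla\ba^*$ have conditional variances at most $K\sum_i\delta_i^2\le K\bar\delta\max_i\delta_i=o_P(1)$. The conditional covariance of $\ba^*$ tends to $\bSigma$, by the uniform law of large numbers. Lindeberg's condition holds because $\max_iv_i\rho_i=o_P(\sqrt n)$. \hfill $\Box$

\begin{remark}
{\rm Part (a) gives the hypotheses $(Q)$, $(S_1)$, $(S_2)$ and $(S_3)$ of \cite{dqr}. If $\Omega$ is a small ball, their lower bound on the eigenvalues of $\bC_n$ also holds with probability tending to one. This is the most one can ask under sampling with replacement. All the examples below satisfy these conditions.}
\end{remark}

\section{Sparsity of the penalized estimator}
\label{sparse}

The hypotheses just listed do not bound the term $\bxi^T\bC_k\bxi$ in \eqref{grad}. The following condition does.

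\begin{theorem}{\rm (Sparsity)}\label{sparsity}
Under $(H_{1/3})$ and $(T)$, $\tilde\bbeta_2=\bz$ with probability tending to one.
\end{theorem}

{\bf Proof.} Let $T_n=n^{-3/2}\sum_iv_i\rho_i^3$. By \eqref{grad} and Lemmas \ref{bounds} and \ref{first}, with $d'=d$,
\begin{equation}
\|\nabla Q(\tilde\bh)\|=O_P(1+T_n).\label{Tn}
\end{equation}
With probability tending to one, $|\tilde\beta_k|<\lambda_n$ for all $k>d_1$. If such a coordinate is nonzero, stationarity requires $|Q_k(\tilde\bh)|=\sqrt n\lambda_n$. However,
$$\bar\E(v\rho^3)^{2/3}=\E(v^{-1/3}\rho^2)<\infty,$$
so $T_n\to0$ by the Marcinkiewicz--Zygmund law of large numbers. \hfill $\Box$

\vspace{2mm}

The exponent $1/3$ cannot be lowered. It is enough to add one irrelevant covariate to an ordinary model and to oversample on it.

\begin{theorem}{\rm (Lower bound on the tuning parameter)}\label{tuning}
Take any model satisfying $(M_1)$ and $(M_2)$, with bounded covariates and an intercept. Let $0<\gamma<3$ and $\max(2,\gamma)<\alpha<2+\gamma/3$. Append a $d$-th covariate $u$ with coefficient zero, constant over time, symmetric and independent of the other variables, with $P(|u|>t)=t^{-\alpha}$ for $t\ge1$. Let $z=|u|^\gamma$ and
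$$\tau=\frac{3+\gamma-2\alpha}{\alpha-\gamma}>-\frac12.$$
Then $(M_1)$--$(M_3)$ hold. For $\lambda_n=o_P(1)$, possibly chosen from the data,

{\rm (a)} if $n^{-\tau}\lambda_n\to\infty$ in probability, then $\Pr(\tilde\bbeta_2=\bz)\to1$;

{\rm (b)} if $n^{-\tau}\lambda_n\to0$ in probability, then $\Pr(\tilde\beta_d=0)\to0$.

\noindent In particular, if $\alpha\le(3+\gamma)/2$, no choice of $\lambda_n=o_P(1)$ removes $u$.
\end{theorem}

{\bf Proof.} Let $\be(\bbeta)\in\mathbb R^L$ be the components of the score which belong to the intercept. Those belonging to $u$ are $u\be(\bbeta)$; we mark this block by a superscript $u$. Since $\E u=0$, both $\bC_0$ and $\mathcal D_0$ are block diagonal, and $\bC_0^{uu}=\E u^2\,\E[\be(\bbeta_0)\be(\bbeta_0)^T]>0$. This gives $(M_2)$, and the other two assumptions are immediate.

Under $\bar P$, the variable $u$ is still symmetric and independent of the others, with tail $t^{-(\alpha-\gamma)}$. Put
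$$\omega=\frac{3-\gamma}{\alpha-\gamma}=\tau+2>\frac32.$$
Then $v|u|^3$ has a Pareto tail of index $1/\omega<1$, so $\sum_iv_i|u_i|^3=O_P(n^\omega)$. Thus $T_n=O_P(n^{\tau+1/2})$, and (a) follows from \eqref{Tn} as in the preceding proof.

For (b), consider any bounded set of points $\bh$ with $h_d=0$. There the functions \eqref{phi} do not involve $u$. The entries of $\partial\bC_n/\partial\beta_d$ are averages of $v_iu_i^k$ times bounded factors, with $k\le3$. The value $k=3$ occurs only in the $uu$ block, and the other blocks are $O_P(1)$. Let $\dot\be$ be the derivative of $\be$ with respect to the intercept, and put
$${\bf U}_n=n^{-\omega}\sum_{i=1}^nv_iu_i^3(\dot\be_i\be_i^T+\be_i\dot\be_i^T)(\bbeta_0),\qquad {\bf G}_n=(\bC_0^{uu})^{-1}\ba^u(\bz).$$
The functions $\be_i$ and $\dot\be_i$ are uniformly bounded and Lipschitz on $\{\beta_d=0\}$. Block diagonality gives $\bxi^u={\bf G}_n+o_P(1)$. Hence, uniformly on the set considered, \eqref{grad} yields
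\begin{equation}
Q_d(\bh)=-n^{\tau+1/2}\{{\bf G}_n^T{\bf U}_n{\bf G}_n+o_P(1)\}.\label{stable}
\end{equation}

The vector ${\bf G}_n$ has a nondegenerate normal limit. Each entry of ${\bf U}_n$ has a symmetric stable limit of index $1/\omega$, possibly zero. The limit of the $(1,1)$ entry is nondegenerate, because $\dot e_1=-\sum_j\mu'(\bx_j^T\bbeta_0)<0$ and $\E e_1^2>0$.

Any subsequential limit $({\bf G},{\bf U})$ of the pair is infinitely divisible. Its first component has no jump part and its second has no Gaussian part, so the two are independent by the L\'evy--Khintchine formula. As ${\bf U}$ is symmetric and a.s.\ nonzero, ${\bf G}^T{\bf U}{\bf G}\ne0$ a.s. The expression in braces in \eqref{stable} is therefore bounded away from zero in probability. A minimizer with $\tilde\beta_d=0$ must satisfy $|Q_d(\tilde\bh)|\le\sqrt n\lambda_n$. Since $\tilde\bh=O_P(1)$, this proves (b). \hfill $\Box$

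\begin{remark}
{\rm The proof of (b) applies to every $\sqrt n$-consistent local minimizer. The coefficient retained in $\tilde\bbeta$ is very small. By Lemma \ref{first}(c), under $(T)$ the true support is recovered if coefficients below $\lambda_n$ are afterwards set to zero. Such rounding does not remove the failure described in the next section.}
\end{remark}

\section{Variance estimation}
\label{variance}

\subsection{Asymptotic validity}

Under $(H_{1/4})$ we bound $\cR$ outside a set of small Lebesgue measure. The difficulty is that $\hat\bh$ depends on the units which determine this set. We perturb the weights so as to tilt the criterion, and show that most tilts place the minimizer outside the set. Combining tilts with a change of variables is the idea behind Jensen's lemma in the theory of viscosity solutions; see the appendix of \cite{cil}.

\begin{theorem}{\rm (Validity of the standard errors)}\label{valid}
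Assume either $(H_{1/4})$ and $(Z)$, or $(H_{1/2})$. Then $\hat\bH\to2\bJ$ in probability and, for every fixed $B$,
$$\left(\sqrt n(\hat\bbeta_1-\bbeta_{10}),\ n\hat\bV^B\right)\stackrel{\cal L}\longrightarrow\Big({\bf Z}_0,\ \frac1B\sum_{b=1}^B{\bf Z}_b{\bf Z}_b^T\Big),$$
where ${\bf Z}_0,\ldots,{\bf Z}_B$ are independent ${\cal N}(\bz,\bV)$ vectors.
\end{theorem}

Thus a centered linear combination of $\hat\bbeta_1$, studentized by $\hat\bV^B$, has a limiting $t_B$ distribution. Also, $n\hat\bV^L\to\bV$ whenever $\hat{\bf S}$ is consistent for $4\bJ\bV\bJ$.

\vspace{2mm}

{\bf Proof.} Take $d'=d_1$. The main claim is
\begin{equation}
\cR(\hat\bh)=o_P(1).\label{claim}
\end{equation}
Under $(H_{1/2})$ we have $\bar\E(v\rho^4)^{1/2}<\infty$. Then $\sup_{\bh}\cR(\bh)\le n^{-2}\sum_iv_i\rho_i^4\to0$, by the Marcinkiewicz--Zygmund law. Steps 1--3 prove \eqref{claim} under $(H_{1/4})$ and $(Z)$.

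\vspace{1mm}
{\em Step 1: $\cR$ is small at most points.} The affine function $\theta_i$ has a gradient of norm $u_i=\|\bx_i'\|/\sqrt n$. Integrating first along this gradient, we obtain, for any ball ${\cal B}$ of radius at most one,
$$\int_{\cal B}\min\left\{1,\frac{\delta_iu_i^2}{(1+|\theta_i(\bh)|)^2}\right\}d\bh\le K\int_{\mathbb R}\min\left\{1,\frac{\delta_iu_i^2}{(1+u_i|t|)^2}\right\}dt\le K\min(\delta_iu_i,\sqrt{\delta_i}).$$
Hence $\int_{\cal B}\min(1,\cR)\le KW_n$, where $W_n=\bar\delta/n+\sum_i\min(\delta_iu_i,\sqrt{\delta_i})$. The expectation of the last sum is at most
$$\E\min\left(n^{-1/2}\rho^3,\ n^{1/2}v^{-1/2}\rho\right).$$
The minimum tends to zero pointwise. It is bounded by the geometric mean $\rho^2v^{-1/4}$, which is integrable by $(H_{1/4})$. So there are constants $\epsilon_n\to0$ with $W_n=o_P(\epsilon_n)$.

Fix $0<\sigma<1$, and let ${\cal B}_\sigma$ be the closed ball of radius $\sigma$ about the origin. By Markov's inequality, the open set
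$${\cal G}=\{\bh:\|\bh-\bh_0\|<\sigma,\ \cR(\bh)<\epsilon_n\}$$
has Lebesgue measure $|{\cal G}|=|{\cal B}_\sigma|-o_P(1)$.

\vspace{1mm}
{\em Step 2: perturbation of the weights.} Let $\bpsi=-\bJ^{-1}\bD^T\bC_0^{-1}\bq(\bbeta_0)$. Choose $K_0$ so that $\boldsymbol\Psi=\E[\bpsi\bpsi^TI(\rho\le K_0)]$ is invertible, and put $\bb=\boldsymbol\Psi^{-1}\bpsi I(\rho\le K_0)$. This is a bounded function of $(\bX,\by)$. The matrix ${\bf N}=\E[\bq(\bbeta_0)\bb^T]$ satisfies $\bD^T\bC_0^{-1}{\bf N}=-\bJ$.

For $\bg\in{\cal B}_{2\sigma}$, replace $v_i$ by
$$v_i(\bg)=v_i(1+\bg^T\bb_i/\sqrt n),$$
which lies between $v_i/2$ and $2v_i$ for large $n$. Condition $(Z)$ also holds under $\bar P$. Given $(\bX_i,\by_i,z_{0i})$, the replacement shifts $\log v_i$ by at most $K\|\bg\|/\sqrt n$, so the squared Hellinger distance between the old and new laws is at most $K\|\bg\|^2/n$. Squared Hellinger distances are subadditive over independent units. The laws of the original and perturbed samples are therefore within $K\|\bg\|$ in total variation, with $K$ independent of $\sigma$.

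Let $Q(\bh,\bg)$, $\ba(\bh,\bg)$ and $\bC(\bh,\bg)$ refer to the perturbed sample. Uniformly for bounded $\bh$ and for $\bg\in{\cal B}_{2\sigma}$,
$$\ba=\ba(\bz)+\bD\bh+{\bf N}\bg+o_P(1),\qquad \bC=\bC_0+o_P(1),$$
$$\nabla_{\bh}\ba=\bD+o_P(1),\qquad \nabla_{\bg}\ba={\bf N}+o_P(1).$$
Only units with $\rho_i\le K_0$ are perturbed, so $\nabla_{\bg}\bC$, $\nabla_{\bg}\nabla_{\bh}\bC$ and $\nabla_{\bg}\nabla_{\bh}\ba$ are $O_P(n^{-1/2})$. Lemma \ref{bounds} and \eqref{grad}--\eqref{hess} now give, uniformly on ${\cal G}\times{\cal B}_{2\sigma}$,
$$\nabla_{\bh}Q=2\bJ(\bh-\bh_0-\bg)+o_P(1),$$
$$\nabla_{\bh}^2Q=2\bJ+o_P(1),\qquad \nabla_{\bg}\nabla_{\bh}Q=-2\bJ+o_P(1).$$

With probability tending to one, for every $\bh\in{\cal G}$ the map $\bg\mapsto\bg+(2\bJ)^{-1}\nabla_{\bh}Q(\bh,\bg)$ is a contraction of ${\cal B}_{2\sigma}$ into itself. Its fixed point $\phi(\bh)$ satisfies $\nabla_{\bh}Q(\bh,\phi(\bh))=\bz$. By the implicit function theorem $\phi$ is continuously differentiable on ${\cal G}$ and, uniformly there,
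\begin{equation}
\phi(\bh)=\bh-\bh_0+o_P(1),\qquad\nabla\phi(\bh)={\bf I}+o_P(1).\label{map}
\end{equation}

\vspace{1mm}
{\em Step 3: these stationary points are global minimizers.} Fix $\bh\in{\cal G}$ and $\bg=\phi(\bh)$, and apply \eqref{square} with $\bh'$ in a bounded set. By Lemma \ref{bounds}, the first two terms together equal
$$\nabla_{\bh}Q(\bh,\bg)^T(\bh'-\bh)+o_P(1)\|\bh'-\bh\|^2=o_P(1)\|\bh'-\bh\|^2,$$
while ${\bf r}=\bD(\bh'-\bh)+o_P(1)\|\bh'-\bh\|$. Thus, uniformly in $\bh$ and $\bh'$,
$$Q(\bh',\bg)-Q(\bh,\bg)\ge\{K^{-1}-o_P(1)\}\|\bh'-\bh\|^2.$$
The bound \eqref{coercive} holds uniformly in $\bg$, by the same proof, and excludes distant points $\bh'$. Hence, with probability tending to one, each $\bh\in{\cal G}$ is the unique global minimizer of $Q(\cdot,\phi(\bh))$.

In particular $\phi$ is injective. By \eqref{map} and the change of variables formula, $\phi({\cal G})$ has measure $|{\cal B}_\sigma|+o_P(1)$ and lies in a ball of radius $\sigma+o_P(1)$ about the origin. So $|{\cal B}_\sigma\setminus\phi({\cal G})|=o_P(1)$.

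Let $E_n$ be the event that a sample has a unique restricted minimizer, at which its own function $\cR$ is below $2\epsilon_n$. The perturbed sample belongs to $E_n$ whenever $\bg\in\phi({\cal G})$. If $\bg$ is drawn uniformly from ${\cal B}_\sigma$, independently of the sample, this has probability tending to one. By the total variation bound, $\liminf_n\Pr(E_n)\ge1-K\sigma$ for the original sample. Letting $\sigma\downarrow0$ proves \eqref{claim}.

\vspace{1mm}
{\em Step 4: conclusion.} By \eqref{claim}, Lemma \ref{bounds} and \eqref{hess}, $\hat\bH=\nabla^2Q(\hat\bh)=2\bJ+o_P(1)$. The conditional means of $\cR^*(\hat\bh)$ and $\bar\delta^*$ are $\cR(\hat\bh)$ and $\bar\delta$. Together with Lemma \ref{first}(d), this gives
$$\nabla^2Q^*(\hat\bh)=2\bJ+o_P(1),\qquad\nabla Q^*(\hat\bh)=2\bD^T\bC_0^{-1}\ba^*(\hat\bh)+o_P(1).$$
By Lemma \ref{first}(b), $\bD^T\bC_0^{-1}\ba(\hat\bh)=o_P(1)$. Therefore
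$$\sqrt n\,{\bf d}_b=-\bJ^{-1}\bD^T\bC_0^{-1}[\ba^*(\hat\bh)-\ba(\hat\bh)]+o_P(1).$$
The replicates are conditionally independent, so Lemma \ref{first}(b) and (d) finish the proof. \hfill $\Box$

\subsection{Standard errors which are too small}

Any model with bounded covariates and $d_1\ge2$ can be turned into a counterexample, by adding an arbitrarily small proportion of large units which obey the same marginal model.

\begin{theorem}{\rm (Collapse of the standard errors)}\label{collapse}
Let $P^0$ be a law of $(\bX,\by)$ with bounded covariates which satisfies $(M_1)$ and $(M_2)$. Let $\bc\in\mathbb R^{d_1}$ be nonzero, with $\bc^T\bbeta_{10}=0$. Let $0<\gamma<8/3$ and $2\le\alpha<2+\gamma/4$.

There are $\epsilon_0>0$ and a law $P$, with the same $\bbeta_0$ and basis matrices, which satisfies $(M_1)$--$(M_3)$, $(Z)$, $z\asymp\rho^\gamma$ and $\E\rho^\alpha<\infty$, such that

{\rm (a)} under $(T)$, $\tilde\bbeta_2=\bz$ with probability tending to one;

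{\rm (b)} $n\bc^T\hat\bV^L\bc=O_P(n^{-\epsilon_0})$ and, for every fixed $B$, $n\bc^T\hat\bV^B\bc=O_P(n^{-\epsilon_0})$.

\noindent The law of $(\bX,\by)$ can be taken arbitrarily close to $P^0$ in total variation.
\end{theorem}

By Lemma \ref{first}, $\sqrt n\,\bc^T\tilde\bbeta_1$ has a nondegenerate normal limit under $(T)$. So with either variance estimator, the coverage of the Wald interval for $\bc^T\bbeta_{10}$ tends to zero.

\vspace{2mm}

{\bf Proof.} {\em Step 1: the population.} Choose $0<\epsilon<1/4$ so small that $r=(4+2\epsilon)/\gamma$ satisfies
\begin{equation}
(\alpha-2)r<1-\epsilon,\qquad 2r>3+3\epsilon.\label{exponents}
\end{equation}
Put $p=r-1-\epsilon$, so that $p>1/2>2\epsilon$. Let $\bfeta=\bbeta_0/\|\bbeta_0\|^2$ and $\bff=(\bc^T,\bff_2^T)^T$, with $\bff_2$ chosen below. Then $\bff^T\bfeta=0$.

For $j\ge1$, a unit of type $\pm j$ has the covariate vector
$$j^r(\pm\bff-j^{-p}\bfeta)$$
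at every occasion. Its responses are independent and follow the logistic model, with linear predictor $-j^{1+\epsilon}$. Let $P^1$ give type $\pm j$ a probability proportional to $j^{-2r-2+\epsilon}$, and take the mixture $(1-\vartheta)P^0+\vartheta P^1$. Let $z=\zeta$ for units from $P^0$, and $z=j^{4+2\epsilon}\zeta$ for type $\pm j$, where $\zeta\in[1,2]$ is independent and as in $(Z)$. Then $z\asymp\rho^\gamma$, and \eqref{exponents} gives $\E\rho^\alpha<\infty$ and $\E z<\infty$. Conditions $(M_1)$ and $(M_2)$ are inherited from $P^0$.

Put ${\bf k}=({\bf 1}^T{\bf M}_l{\bf 1})_{l\le L}$ and $\bb={\bf k}\otimes\bff$. We arrange that $\bb$ is not in the column space of $\bD$. If it were, its first block would give $\bff_2={\cal A}_{21}{\cal A}_{11}^{-1}\bc$, where ${\cal A}=\E[\bX^T{\bf A}(\bbeta_0)\bX]$ is partitioned after $d_1$ coordinates. Choose $\bff_2$ so that this equality fails when $\vartheta=0$. It then fails for all small $\vartheta>0$, and we fix such a $\vartheta$.

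By Lemma \ref{first},
$$\chi:=\bb^T\bxi(\hat\bh)=\bb^T(\bC_0^{-1}-\bC_0^{-1}\bD\bJ^{-1}\bD^T\bC_0^{-1})\ba(\bz)+o_P(1).$$
The kernel of the matrix in parentheses is the column space of $\bD$. So $\chi$ has a nondegenerate normal limit, as does $\bc^T\hat\bh$. It therefore suffices to work, for each fixed $K_1$, on the event
$$\|\hat\bh\|\le K_1,\qquad\|\bxi(\hat\bh)\|\le K_1,\qquad|\chi|\ge1/K_1,\qquad|\bc^T\hat\bh|\ge1/K_1.$$
Since $P$ is unchanged when $\bff$ is replaced by $-\bff$, we may suppose that $\bc^T\hat\bh>0$. From now on constants may depend on $K_1$, and we discard events whose probability tends to zero.

\vspace{1mm}
{\em Step 2: the staircase.} Consider the window
$${\cal W}=\{\bh\in\mathbb R^d:\|\bh\|\le2K_1,\ \bff^T\bh\ge1/(2K_1)\},$$
and write $t=\bff^T\bh$. The linear predictor of type $\pm j$ is $(\pm t-t_j)/\ell_j$, where
$$t_j=\sqrt n\,j^{-p}\bfeta^T\bbeta,\qquad\ell_j=\sqrt n\,j^{-r},\qquad\bfeta^T\bbeta=1+O(n^{-1/2}).$$
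Choose $K_2$ with $2/K_2\le t\le K_2/2$ on ${\cal W}$. Call $j$ a {\em step} if $1/K_2\le\sqrt n\,j^{-p}\le K_2$. Let $I$ consist of all sampled units except those of type $+j$ with $j$ a step.

A unit in $I$ either comes from $P^0$, or has $|\pm t-t_j|\ge1/K$ on ${\cal W}$. In both cases $\kappa_i\le K\min(1,\rho_i/\sqrt n)$, with $d'=d$. Since $\E[\rho^2\min(1,\rho^2/n)]\to0$,
\begin{equation}
\sup_{\cal W}\cR_I=o_P(1).\label{outside}
\end{equation}

Put $\nu=n^{1/(2p)}$. The steps satisfy $j\asymp\nu$, and the expected number of sampled units of each such type is of order $n\nu^{-2r-2+\epsilon}\nu^{4+2\epsilon}=\nu^\epsilon$. By Chernoff's inequality and a union bound, all these counts are of order $\nu^\epsilon$. All responses of these units are zero, outside an event of probability at most $nm\exp(-\nu/K)$.

Let $\Delta_j$ be $n^{-1}j^{2r}$ times the total weight of the sampled units of type $+j$. Uniformly over the steps,
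\begin{equation}
\Delta_j\asymp\nu^{-2+\epsilon},\qquad t_j-t_{j+1}\asymp\nu^{-1},\qquad\ell_j\asymp\nu^{-1-\epsilon}.\label{scales}
\end{equation}
With $\mu_j=\mu((t-t_j)/\ell_j)$ and $\bb_j={\bf k}\otimes(\bff-j^{-p}\bfeta)=\bb+O(n^{-1/2})$, we have exactly
\begin{equation}
\ba=\ba_I-\sum_j\Delta_j\ell_j\mu_j\bb_j,\qquad\bC=\bC_I+\sum_j\Delta_j\mu_j^2\,\bb_j\bb_j^T,\label{stairs}
\end{equation}
the sums being over the steps.

At any point of ${\cal W}$, all steps but the nearest have $|t-t_j|/\ell_j\ge\nu^\epsilon/K$. Their total contribution to the first and second derivatives is smaller than any power of $1/n$. The nearest step contributes at most $K\Delta_j/\ell_j\asymp\nu^{-1+2\epsilon}$ to $\nabla\bC$ and $\nabla^2\ba$. With \eqref{outside} and Lemma \ref{bounds}, this gives
\begin{equation}
\sup_{\cal W}\left(\|\nabla\bC\|+\|\nabla^2\ba\|\right)=o_P(1).\label{flat}
\end{equation}
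Under $(T)$, Lemma \ref{first}(c) places $\tilde\bh$ in ${\cal W}$, so $\nabla Q(\tilde\bh)=O_P(1)$. Part (a) follows as in Theorem \ref{sparsity}.

\vspace{1mm}
{\em Step 3: the minimizer lies at the edge of a step.} Restrict $Q$ to the line through $\hat\bh$ in the direction $(\bc^T,\bz^T)^T$. Parametrize it by $t$, and let $\hat t=\bc^T\hat\bh$. On this line $\bfeta^T\bbeta$ is constant, and hence so are the $t_j$. Fix $\bxi=\bxi(\hat\bh)$, and put $\chi_j=\bb_j^T\bxi=\chi+O(n^{-1/2})$. By \eqref{stairs}, $2\bxi^T\ba-\bxi^T\bC\bxi=F(t)-S(t)$, where
$$F=2\bxi^T\ba_I-\bxi^T\bC_I\bxi,\qquad S=\sum_j\Delta_j(\chi_j^2\mu_j^2+2\ell_j\chi_j\mu_j).$$
By \eqref{outside}, $F''$ is bounded near $\hat t$. By \eqref{grad} and stationarity, $F'(\hat t)=S'(\hat t)$.

Let $s_n=\nu^{-1+\epsilon/2}$. By \eqref{scales}, the number of points $t_j$ between $\hat t$ and $\hat t\pm s_n$ is of order $\nu^{\epsilon/2}$. With at most two exceptions, each $\mu_j$ is within $\exp(-\nu^\epsilon/K)$ of $0$ or $1$ at both ends of this interval. Therefore
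$$\pm[S(\hat t\pm s_n)-S(\hat t)]\asymp\nu^{\epsilon/2}\nu^{-2+\epsilon}=s_n\nu^{-1+\epsilon}.$$
For the same reason, the sums in \eqref{stairs} change by $O(s_n\nu^{-1+\epsilon})$. Since $\ba_I$ and $\bC_I$ have bounded derivatives, ${\bf r}=O(s_n)$ in \eqref{square}. Minimality of $\hat\bh$ now gives
$$0\le\pm s_nS'(\hat t)-[S(\hat t\pm s_n)-S(\hat t)]+O(s_n^2).$$
As $s_n=o(\nu^{-1+\epsilon})$, the upper sign bounds $S'(\hat t)$ from below and the lower sign bounds it from above:
\begin{equation}
S'(\hat t)\asymp\nu^{-1+\epsilon}.\label{slope}
\end{equation}

Let $j$ now be the step nearest to $\hat t$, and let $\theta=(\hat t-t_j)/\ell_j$. Then
$$S'(\hat t)=\Delta_j\ell_j^{-1}\chi_j^2(\mu^2)'(\theta)+O(\nu^{-2+\epsilon}).$$
By \eqref{scales} and \eqref{slope}, $(\mu^2)'(\theta)\asymp\nu^{-\epsilon}$, and in particular $|\theta|\to\infty$. Since $(\mu^2)''=(2-3\mu)(\mu^2)'$, the quantity
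$$\Lambda=-\Delta_j\ell_j^{-2}(\mu^2)''(\theta)$$
satisfies $|\Lambda|\asymp\nu^{2\epsilon}$.

\vspace{1mm}
{\em Step 4: the Hessians.} In the first $d_1$ coordinates, the linear predictor of the nearest step has gradient $\ell_j^{-1}(\bc+O(\nu^{-p}))$. Also $\Lambda\nu^{-p}\to0$, because $p>2\epsilon$. By \eqref{hess} and \eqref{outside}--\eqref{flat},
$$\hat\bH=2\bJ+o_P(1)+\Lambda\chi_j^2\,\bc\bc^T.$$
The Sherman--Morrison formula gives $\hat\bH^{-1}\bc=O_P(\nu^{-2\epsilon})$. Hence $n\bc^T\hat\bV^L\bc=O_P(\nu^{-4\epsilon})$.

Finally, consider a bootstrap replicate, evaluated at the same point $\hat\bh$. The conditional Markov inequality gives $\cR_I^*=o_P(1)$ and $\bar\delta^*=O_P(1)$, and the steps other than the nearest remain negligible. The nearest step contains of the order of $\nu^\epsilon$ units with comparable weights, so $\Delta_j^*/\Delta_j\to1$ by Chebyshev's inequality.

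By Lemma \ref{first}(d), $\bxi^*=O_P(1)$. Given the sample, $\chi_j^*=\bb_j^T\bxi^*$ is asymptotically normal about $\chi$, with variance $\bb^T\bC_0^{-1}\bSigma\bC_0^{-1}\bb>0$. Thus $1/\chi_j^*=O_P(1)$. As before,
$$\nabla Q^*=O_P(1),\qquad\nabla^2Q^*=2\bJ+o_P(1)+\frac{\Delta_j^*}{\Delta_j}\Lambda(\chi_j^*)^2\,\bc\bc^T.$$
Therefore $\sqrt n\,\bc^T{\bf d}_b=O_P(\nu^{-2\epsilon})$ for each $b$. This proves (b), with $\epsilon_0=2\epsilon/p$. \hfill $\Box$

\subsection{The critical moments}

We say that a condition {\em guarantees sparsity} if the conclusion of Theorem \ref{sparsity} holds in every model satisfying it and $(M_1)$--$(M_3)$, for every tuning sequence satisfying $(T)$. It {\em guarantees valid standard errors} if the conclusions of Theorem \ref{valid} hold in every model satisfying it, $(M_1)$--$(M_3)$ and $(Z)$.

\begin{corollary}
For $s\ge0$, $\alpha\ge2$ and $0<\gamma\le2$, each guarantee holds if and only if the corresponding inequality below is satisfied.
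\begin{center}
{\rm\begin{tabular}{lcc}
\hline
Condition & Sparsity & Valid standard errors\\
\hline
$\E(\rho^2z^s)<\infty$ & $s\ge1/3$ & $s\ge1/4$\\
$\E\rho^\alpha<\infty$ and $z\asymp\rho^\gamma$ & $\alpha\ge2+\gamma/3$ & $\alpha\ge2+\gamma/4$\\
$\E\rho^\alpha<\infty$ & $\alpha\ge3$ & $\alpha\ge8/3$\\
\hline
\end{tabular}}
\end{center}
\end{corollary}

{\bf Proof.} Sufficiency follows from Theorems \ref{sparsity} and \ref{valid}. In the last row we use H\"older's inequality,
$$\E(\rho^2z^s)\le(\E\rho^{2/(1-s)})^{1-s}(\E z)^s.$$
Necessity in the second row follows from Theorem \ref{collapse}, and from Theorem \ref{tuning} with a tail index just below $2+\gamma/3$. Taking $\gamma=1$ in these theorems gives necessity in the first row. Letting $\gamma\uparrow3$ in Theorem \ref{tuning} and $\gamma\uparrow8/3$ in Theorem \ref{collapse} gives it in the last row. \hfill $\Box$

\begin{remark}
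{\rm When $z$ is bounded, $(M_3)$ implies $(H_{1/2})$. Under equal probability sampling, the populations of Theorems \ref{tuning} and \ref{collapse} therefore give both sparsity and valid standard errors.}
\end{remark}

\begin{remark}
{\rm Theorem \ref{collapse} concerns the global minimizer and the exact derivatives of the criterion, as they appear in the definitions and variance formulas of \cite{dqr}. There is a simple remedy. Replace each Hessian by the Gauss--Newton matrix $2(\nabla\ba)^T\bC^{-1}\nabla\ba$, familiar from \cite{qll}, and each replicate gradient by $2(\nabla\ba^*)^T\bxi^*$. Step 4 in the proof of Theorem \ref{valid} then uses only Lemma \ref{first}. The conclusions of that theorem hold for the modified estimators under $(M_1)$--$(M_3)$ alone.}
\end{remark}

\end{document}
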